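# The Number of Pointwise Invariants Needed for Unique and for Stable Recovery of Matrix Gauge Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a family $x\mapsto H(x)$ of real symmetric $N\times N$ matrices in $M$ parameters, with simple spectrum and connected interaction graph. Zhou, Chen, Hsu and Ortner recover it stably, up to a constant orthogonal change of basis, from $\mathcal O(MN^2)$ scalars per configuration. We determine how far this number can be lowered among pointwise invariants with no explicit dependence on $x$. For uniqueness from a continuous invariant, the optimal order is $N(N+M)$. A generic first-order invariant of at most this size determines every such $C^1$ family, and its size is optimal within a factor two. For Lipschitz stability at every family, the optimal order is $MN^2$, even if a differentiable invariant is tailored to the reference family. The small invariant is nevertheless almost surely locally Lipschitz stable at any given smooth family that satisfies a generic rank condition.

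## 1 Introduction

When a Hamiltonian $H(x)$ is fitted to data, the basis in which it is written is arbitrary. The object to be recovered is the *gauge class* $\{Q^\intercal HQ: Q\in\mathsf O(N)\}$, where $Q$ does not depend on the configuration $x\in\mathbb R^M$. A basis-free data set has to store some number of invariant scalars at each configuration.

Zhou et al. (2026) showed that $\mathcal O(MN^2)$ scalars suffice if $H$ has simple spectrum and a connected interaction graph. Their scalars are the eigenvalues and certain loop products of the derivative couplings. They proved that inversion is Lipschitz stable, and that none of the four blocks of their invariant can be omitted.

We ask whether a different invariant can be substantially smaller. A dimension count suggests that it cannot. The couplings at one configuration are $M$ arbitrary skew matrices, taken modulo a finite group, so a continuous map that determines them has at least $M\binom N2$ components. However, the invariant is observed on an open set, and couplings at neighbouring points are tied together by a nonlinear compatibility condition. This condition lowers the cost of uniqueness considerably, and the cost of stability hardly at all.

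We prove three results. All concern families satisfying the two hypotheses above, and invariants computed from finitely many derivatives of $H$ at $x$, with no explicit dependence on $x$.

First, let $n_*$ be the least size of a continuous invariant that determines every such family. Then

$$
\tfrac13N(N+M)\le n_*\le N(N+M),\qquad n_*=2\lfloor N/2\rfloor M+\mathcal O(N^2+\log M)
$$

(Theorems 2.1 and 3.1). The upper bound uses only first derivatives and has no exceptional families in the $C^1$ class. It is achieved by generic polynomials of high degree, so it bounds the amount of data and not the cost of computing it.

Second, there is an explicit family at which a differentiable invariant can be Lipschitz stable only if it has at least

$$
N+M\tbinom N2-2(M-1)(N-2)
$$

components (Theorem 3.2). The eigenvalues and $M\binom N2$ loop products, selected according to the reference, suffice at every family (Proposition 3.1). The stability theorem of Zhou et al. therefore has the optimal order of size.

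Third, the small invariant is almost surely locally Lipschitz stable at any given smooth family whose couplings have full rank in $x$ on a dense set (Theorem 3.3).

When $M$ is proportional to $N$, as in size-extensive models, uniqueness thus costs $\Theta(N^2)$ scalars and stability at all families costs $\Theta(N^3)$. For $N=M=100$, uniqueness holds with $19\,902$ scalars, whereas stability requires at least $475\,696$.

Both thresholds come from the variety of commuting $M$-tuples of skew matrices. Uniqueness is governed by its dimension. Stability is governed by the linearized commutation relations, whose solution space is far larger at singular points.

**Outline.** Section 2 constructs the small invariant and proves that it is complete. Section 3 contains the lower bounds and the stability results, and Section 4 lists what remains open. Appendix A discusses earlier work and the origin of the methods. Appendix B proves Theorem 3.3.

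**Notation.** Let $N\ge2$ and $M\ge1$, and let $\mathcal X\subset\mathbb R^M$ be open and connected. Put

$$
\mathfrak g=\operatorname{Skew}(N),\quad V=\mathfrak g^M,\quad d=\tbinom N2,\quad r=\lfloor N/2\rfloor,\quad D=d+r(M-1).
$$

We write $x\cdot A=\sum_\mu x_\mu A^\mu$ and $\nabla f=(\partial_\mu f)_\mu$. The jet $j^kf(x)$ is the list of derivatives of $f$ at $x$ of order at most $k$. A *rank-one tensor* is a nonzero tuple $\xi\otimes\eta=(\xi_1\eta,\dots,\xi_M\eta)$. Smooth means $C^\infty$.

A *generic* element of a finite-dimensional space is one outside a semialgebraic set of positive codimension. We use the standard facts on images, dimension, smooth stratification and selection for semialgebraic sets (Bochnak et al. 1998).

## 2 Problem Setting and Main Result

### 2.1 Gauge equivalence and pointwise invariants

We write $H_1\sim H_2$ if $H_2=Q^\intercal H_1Q$ on $\mathcal X$ for a constant $Q\in\mathsf O(N)$. A family $H\in C^1(\mathcal X,\operatorname{Sym}(N))$ is *non-degenerate* if its eigenvalues satisfy $\lambda_1<\dots<\lambda_N$ everywhere. On each ball it then has an ordered $C^1$ eigenframe $u$, with derivative couplings

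$$
\mathcal A(x;H)=u^\intercal\nabla u\in V,\qquad 
\mathcal A^\mu_{ij}=\frac{\langle u_i,(\partial_\mu H)u_j\rangle}{\lambda_j-\lambda_i}\quad(i\ne j). \tag{2.1}
$$

A change of eigenframe replaces $A=\mathcal A(x;H)$ by $SAS$, where $S$ belongs to the group $\Sigma$ of diagonal sign matrices. We denote the orbit of $A$ by $[A]$.

The *interaction graph* of $A\in V$ joins $i$ to $j$ if $A^\mu_{ij}\ne0$ for some $\mu$. Let $V_c$ be the open set of tuples with connected graph. Equivalently, $A\in V_c$ if $SAS=A$ forces $S=\pm I$. A non-degenerate family is *admissible* if its couplings lie in $V_c$ at every point.

We use the following consequence of Zhou et al. (2026, Theorem 2.1).

**Proposition 2.1** (Zhou et al.). *Let $H_1$ be admissible and $H_2$ non-degenerate. If they have the same eigenvalues and $[\mathcal A(x;H_1)]=[\mathcal A(x;H_2)]$ at every $x\in\mathcal X$, then $H_1\sim H_2$.*

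**Definition 2.1** (Pointwise invariant). A *pointwise invariant* of order $s\ge1$ and size $n$ is a map

$$
\mathfrak F(x;H)=F(j^sH(x))\in\mathbb R^n,
$$

where $F$ is defined on the jets of admissible families and is unchanged by simultaneous orthogonal conjugation. It is *complete* if any two admissible $C^s$ families with the same invariant on $\mathcal X$ are gauge equivalent. Continuity and differentiability of $\mathfrak F$ refer to $F$.

Some regularity of $F$ must be assumed in any lower bound, since a discontinuous map can encode a whole orbit in one real number.

### 2.2 Loop coordinates and generic invariants

Fix a spanning tree $T$ on $\{1,\dots,N\}$ and a direction $\ell_f$ for each edge $f\in T$. For $e=\{i<j\}$ write $A_e^\mu=A^\mu_{ij}$, and call the entries $A_f^{\ell_f}$ *active*. Let $T[e]$ be the tree path between the endpoints of $e$, and define

$$
\chi_{T,\ell}(A)=\Big(A_e^\mu\prod_{f\in T[e]}A_f^{\ell_f}\Big)_{e,\mu}\in\mathbb R^{Md}.
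$$

Up to sign, these are among the loop products of Zhou et al. They are $\Sigma$-invariant polynomials of degree at most $N$. The next lemma is a form of their spanning-tree reconstruction.

**Lemma 2.1** (Loop coordinates). *If the active entries of $A$ are nonzero, then $\chi=\chi_{T,\ell}$ is a local diffeomorphism at $A$, and $\chi(B)=\chi(A)$ if and only if $B\in[A]$.*

*Proof.* The components indexed by $(f,\ell_f)$ are the squares of the active entries. Every other component is the corresponding inactive entry times a monomial in the active ones. The Jacobian is therefore triangular with nonzero diagonal.

If $\chi(B)=\chi(A)$, the active entries agree up to sign. Since $T$ is a tree, conjugating $B$ by a sign matrix makes them equal. The remaining components then give $B=A$. The converse is the invariance of $\chi$. ∎

For the rest of the paper, set

$$
m=2D+1,\qquad k=2dM+M^2,
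$$

and let $\mathcal P$ be the space of $\Sigma$-invariant polynomials on $V$ of degree at most $N(2k+1)$. Since $r\ge1$,

$$
m\ge 2d+2M-1. \tag{2.2}
$$

For $P\in\mathcal P^m$, consider the semialgebraic set of pairs that $P$ confuses,

$$
Z_P=\{(A,B)\in V_c\times V_c:\ [A]\ne[B],\ P(A)=P(B)\}.
$$

If $m<Md$, this set is never empty. We will show that, for generic $P$, the couplings of two families cannot remain in it on an open set.

**Lemma 2.2** (Jet avoidance). *Let $\rho\ge0$ and $b=\binom{k+\rho}{\rho}$. Let $J$ be a semialgebraic set of $k$-jets at $0$ of maps $\mathbb R^\rho\to V\times V$, with $\dim J<mb$. For generic $P$, there is no smooth germ $(\alpha,\beta)$ with values in $Z_P$ and $k$-jet in $J$ such that $\alpha$ or $\beta$ is an immersion at $0$.*

For $\rho=0$, a germ is a point and the immersion condition is void.

*Proof.* Keep only those jets in $J$ for which $\alpha(0),\beta(0)\in V_c$ lie in different orbits and one of the two maps is an immersion. For such a jet, we claim that

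$$
\mathcal P\ni p\longmapsto j^k(p\circ\alpha-p\circ\beta)(0)\in\mathbb R^b \tag{2.3}
$$

is onto.

Suppose that $\alpha$ is the immersion, and choose $\chi$ as in Lemma 2.1 at $\alpha(0)$. There is an affine function $q$ of $\chi$ with $q(\alpha(0))=1$ and $q(\beta(0))=0$. Let $g$ range over the polynomials of degree at most $k$. Then $p=q^{k+1}\,(g\circ\chi)\in\mathcal P$ has zero $k$-jet at $\beta(0)$ and an arbitrary $k$-jet at $\alpha(0)$. Since $\alpha$ is an immersion, the claim follows.

The pairs (jet, $P$) for which all $m$ components of $P$ lie in the kernel of (2.3) therefore form a semialgebraic set of dimension at most $\dim J+\dim\mathcal P^m-mb$. Its projection to $\mathcal P^m$ has positive codimension. ∎

### 2.3 Two consequences of flatness

If $u$ is smooth, then $A=u^\intercal\nabla u$ satisfies the Maurer–Cartan, or flatness, equation

$$
\partial_\mu A^\nu-\partial_\nu A^\mu+[A^\mu,A^\nu]=0. \tag{2.4}
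$$

In particular, constant couplings commute.

Suppose instead that $x\mapsto A(x)$ has rank $\rho\ge1$. We want to apply Lemma 2.2 on a $\rho$-dimensional slice. The couplings along the slice are determined by $d$ functions. Each of the other $M-\rho$ couplings could a priori contribute $d$ further functions, which would bring back the count $Md$. The following lemma is the central step: it shows that each contributes at most one.

**Lemma 2.3** (Slices of flat couplings). *Let $1\le\rho\le M$ and $b=\binom{k+\rho}\rho$. There is a semialgebraic set $J_\rho$ of $k$-jets of maps $\mathbb R^\rho\to V$, with*

$$
\dim J_\rho\le b\Big(d+M-\rho+\frac{\rho dM}{k+1}\Big), \tag{2.5}
$$

*that has the following property. Let $U\subset\mathbb R^M$ be open, let $u:U\to\mathsf O(N)$ be smooth, and put $A=u^\intercal\nabla u$. Suppose that at every point all $\partial_\nu A$ lie in the span of $\partial_1A,\dots,\partial_\rho A$. Then, for $x$ in an open dense subset of $U$, the $k$-jet at $0$ of $y\mapsto A(x+(y,0))$ belongs to $J_\rho$.*

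*Proof.* Put $a=(A^1,\dots,A^\rho)$ and $E=\operatorname{span}(\partial_1a,\dots,\partial_\rho a)\subset\mathfrak g^\rho$. For $z=A^\nu$ with $\nu>\rho$, equation (2.4) and the hypothesis give

$$
(\partial_iz+[a^i,z])_{i\le\rho}=\partial_\nu a\in E.
$$

The dimension of $E$ is locally constant on an open dense set. Near a point of this set, choose $I\subset\{1,\dots,\rho\}$ such that $(\partial_la)_{l\in I}$ is a basis of $E$. Then

$$
(\partial_iz+[a^i,z])_{i\le\rho}=\sum_{l\in I}c_l\,\partial_la \tag{2.6}
$$

with smooth coefficients $c_l$. This equation involves only derivatives along the slice.

Define $J_\rho$ as the set of $k$-jets $(a,z_{\rho+1},\dots,z_M)$ such that:

1. $a$ is the $k$-jet of $e^{-\phi}\nabla e^\phi$ for a polynomial $\phi:\mathbb R^\rho\to\mathfrak g$ of degree at most $k+1$ with $\phi(0)=0$;
2. for some $I$, the vectors $(\partial_la(0))_{l\in I}$ are independent, and each $z_\nu$ satisfies (2.6) modulo terms of degree at least $k$, with its own polynomials $c_l$ of degree less than $k$.

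This set is semialgebraic. It contains the required jets, as one sees by writing $u=u(x)e^{\phi}$ on the slice and truncating Taylor series.

Fix $a$ and $I$. The jets $z$ allowed by condition 2 form a linear space $\mathcal S$, whose dimension we now bound. Let

$$
E_0=\operatorname{span}(\partial_la(0))_{l\in I},\qquad G_i=\{\eta\in\mathfrak g: e_i\otimes\eta\in E_0\}.
$$

The subspaces $e_i\otimes G_i$ of $E_0$ are independent, so $\sum_{i\le\rho}\dim G_i\le\dim E_0\le\rho$. Hence some $G_i$ has dimension at most one. Fix this $i$, and a linear functional $\omega$ on $\mathfrak g$ that is injective on $G_i$. We claim that

$$
z\longmapsto\big(z|_{y_i=0},\ \omega\circ z\big)
$$

is injective on $\mathcal S$.

Suppose that $z\ne0$ lies in the kernel, and let $\hat z$ be its lowest homogeneous part. The degree of $\hat z$ is between $1$ and $k$, so the lowest part of the left side of (2.6) is $\nabla\hat z$, of degree less than $k$. The lowest part of the right side takes values in $E_0$, because the $\partial_la(0)$ are independent. Thus $\nabla\hat z(y)\in E_0$ for all $y$.

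Write $\hat z=y_i^t\,h(y')+\mathcal O(y_i^{t+1})$, where $t\ge1$, $h\neq0$, and $y'$ denotes the other variables. Dividing $\nabla\hat z$ by $ty_i^{t-1}$ and letting $y_i\to0$ gives $e_i\otimes h(y')\in E_0$. So $h$ takes values in $G_i$. Since $\omega\circ h=0$, we get $h=0$, a contradiction.

It follows that

$$
\dim\mathcal S\le d\binom{k+\rho-1}{\rho-1}+b\le b\Big(1+\frac{\rho d}{k+1}\Big).
$$

The jets $a$ form a set of dimension at most $d\binom{k+1+\rho}\rho=db\big(1+\frac\rho{k+1}\big)$. Adding $M-\rho$ times the bound for $\dim\mathcal S$ gives (2.5). ∎

The couplings of a $C^1$ family are only continuous, so Lemma 2.3 does not apply to them directly. The missing derivatives will come from the following version of a classical regularity principle for differential inclusions.

**Lemma 2.4** (Regularity). *Let $Y\subset V\times V=(\mathfrak g^2)^M$ be a smooth embedded submanifold whose tangent spaces contain no rank-one tensor. If $u,v\in C^1(U,\mathsf O(N))$ and $(u^\intercal\nabla u,v^\intercal\nabla v)$ takes values in $Y$, then $u$ and $v$ are smooth.*

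*Proof.* Near $x_0$, write $(u,v)=(u,v)(x_0)\,e^w$ with $w(x_0)=0$, and describe $Y$ locally as the zero set of a submersion. The inclusion becomes $\Phi(w,\nabla w)=0$ with $\Phi$ smooth. Let $L_0$ be the derivative of $\Phi$ in its second argument at $(0,\nabla w(x_0))$. Its kernel is a tangent space of $Y$, so $L_0\nabla$ has injective symbol. Fix $p>\max(M,2)$. By the Mikhlin multiplier theorem,

$$
\|\nabla\varphi\|_{L^p}\le c\,\|L_0\nabla\varphi\|_{L^p}\qquad\text{for }\varphi\in C_c^1.
$$

A difference quotient $w_t$ of $w$ is $C^1$ and is bounded uniformly in $t$. It satisfies $L_t(x)\nabla w_t=\mathcal O(1)$, where $L_t$ is the derivative of $\Phi$ averaged along a segment. Since $\nabla w$ is continuous, $|L_t-L_0|\le1/(2c)$ on a small ball for small $t$. Apply the inequality to $\zeta w_t$, with a cutoff $\zeta$ supported in that ball, and absorb the term containing $L_t-L_0$. This bounds $\nabla(\zeta w_t)$ in $L^p$ uniformly in $t$. Hence $w\in W^{2,p}\subset C^{1,\gamma}$ near $x_0$, for some $\gamma>0$.

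Each $w'=\partial_\mu w$ now satisfies $L(x)\nabla w'=f(x)$, where $L$ and $f$ are smooth functions of $(w,\nabla w)$. The system $\operatorname{div}(L^\intercal L\nabla w')=\operatorname{div}(L^\intercal f)$ satisfies the Legendre–Hadamard condition. Interior Schauder theory (Giaquinta and Martinazzi 2012, Chapter 5) gives $w'\in C^{j+1,\gamma}$ whenever $L,f\in C^{j,\gamma}$. Induction on $j$ completes the proof. ∎

### 2.4 A complete invariant of size at most $N(N+M)$

The Kirchhoff polynomial $\tau(A)=\sum_T\prod_{e\in T}\sum_\mu(A^\mu_e)^2$, where $T$ runs over all spanning trees, is $\Sigma$-invariant and is positive exactly on $V_c$. Define

$$
\mathfrak Q_P(x;H)=\Big(\lambda_1(x;H),\dots,\lambda_N(x;H),\ \tau(\mathcal A(x;H)),\ P(\mathcal A(x;H))\Big).
$$

By (2.1), this is a real-analytic pointwise invariant of order one. It involves no choice depending on a reference family, and its size is

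$$
N+2D+2=N^2+2r(M-1)+2\le N(N+M).
$$

**Theorem 2.1** (Completeness). *For generic $P\in\mathcal P^m$, the following holds on every domain $\mathcal X$. If $H_1\in C^1$ is admissible and $H_2\in C^1$ is non-degenerate, then $H_1\sim H_2$ if and only if*

$$
\mathfrak Q_P(x;H_1)=\mathfrak Q_P(x;H_2)\qquad\forall x\in\mathcal X .
$$

*Proof.* Invariance is clear. For the converse, Steps 1–3 impose finitely many generic conditions on $P$, none of which involves $H_1$, $H_2$ or $\mathcal X$.

*Step 1: No commuting pairs.* Let $\mathcal C\subset V$ be the set of commuting tuples. Commuting skew matrices can be brought simultaneously to block-diagonal form with $r$ skew blocks of size two. Thus $\mathcal C$ is a polynomial image of $\mathsf O(N)\times\mathbb R^{rM}$, and each fibre contains an $r$-dimensional torus. So $\dim\mathcal C\le D$. Since $m>2D$, Lemma 2.2 with $\rho=0$ shows that generically

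$$
Z_P\cap(\mathcal C\times\mathcal C)=\emptyset .
$$

If $M=1$, this says that $Z_P$ is empty, and we may pass to Step 6. Assume from now on that $M\ge2$.

*Step 2: No rank-one curves.* Consider curves in $V\times V$ with velocity $\xi(t)\otimes\eta(t)\neq0$, where $\xi\in\mathbb R^M$ and $\eta\in\mathfrak g^2$ are smooth in $t$. At least one of the two components of such a curve is an immersion at $0$. Its $k$-jet is a polynomial function of its initial point and the $(k-1)$-jets of $\xi$ and $\eta$. By (2.2) and $k\ge2dM$, these jets form a set of dimension at most

$$
2dM+k(2d+M)<(k+1)(2d+M+1)\le(k+1)m .
$$

By Lemma 2.2 with $\rho=1$, generically $Z_P$ contains no such curve.

*Step 3: No flat slices.* Let $R\in\mathsf{GL}(M)$ act on $V$ by $(AR)^\nu=\sum_\mu A^\mu R_{\mu\nu}$. For $1\le\rho\le M$, put

$$
\hat J_\rho=\{(\alpha R^{-1},\beta R^{-1}):\ \alpha,\beta\in J_\rho,\ R\in\mathsf{GL}(M)\}.
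$$

Using (2.5), the inequality $b\ge k+1$, the definition of $k$, and (2.2), we obtain

$$
\dim\hat J_\rho\le M^2+2\dim J_\rho\le b\Big(2d+2M-2\rho+\rho\,\frac{2dM+M^2}{k+1}\Big)<b(2d+2M-\rho)\le mb .
$$

So generically the conclusion of Lemma 2.2 holds for every $\hat J_\rho$. Fix $P$ with the properties in Steps 1–3.

*Step 4: An elliptic stratification.* We claim that every semialgebraic subset of $Z_P$ is a finite union of smooth embedded submanifolds with no rank-one tangent vectors. We use induction on the dimension, the case of dimension zero being trivial.

After stratifying, it suffices to treat a smooth semialgebraic submanifold $Y\subset Z_P$. Let $Y'$ be the semialgebraic set of points at which $Y$ has a rank-one tangent vector. Choose such a vector $\xi\otimes\eta$ semialgebraically on $Y'$. If $\dim Y'=\dim Y$, then $\xi$ and $\eta$ are smooth on a nonempty open subset of $Y$. An integral curve of $\xi\otimes\eta$ then contradicts Step 2.

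Hence $Y\cap\overline{Y'}$ has smaller dimension than $Y$ and is covered by the induction hypothesis. Its complement in $Y$ has no rank-one tangent vectors.

*Step 5: Couplings cannot stay in $Z_P$.* Suppose that $u,v\in C^1(U,\mathsf O(N))$ on a ball $U$, and that $(A,B)=(u^\intercal\nabla u,v^\intercal\nabla v)$ maps $U$ into $Z_P$. The submanifolds from Step 4 are $\sigma$-compact. By Baire's theorem, $(A,B)$ maps a smaller ball into one of them. Lemma 2.4 shows that $u$ and $v$ are smooth there.

Pass to a still smaller ball on which the maps $A$ and $B$ have constant ranks, and let $\rho$ be the larger rank. If $\rho=0$, both maps are constant. By (2.4) their values are commuting tuples, contrary to Step 1.

If $\rho\ge1$, choose a $\rho$-plane on which the differentials of $A$ and $B$ at the centre both retain their ranks. A generic plane has this property, and the property persists nearby. Let the first $\rho$ columns of $R\in\mathsf{GL}(M)$ span the plane. The frames $u\circ R$ and $v\circ R$ have couplings $(A\circ R)R$ and $(B\circ R)R$, and both satisfy the hypothesis of Lemma 2.3 locally. Hence, for some $x$, the germ

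$$
y\longmapsto(A,B)\big(x+R(y,0)\big)
$$

has its $k$-jet in $\hat J_\rho$. It takes values in $Z_P$, and the component of rank $\rho$ is an immersion. This contradicts Step 3.

*Step 6: Recovery of the gauge class.* Suppose that the invariants of $H_1$ and $H_2$ agree. The eigenvalues coincide, and equality of $\tau$ makes $H_2$ admissible. If the coupling orbits differed at one point, they would differ on a ball. On that ball the couplings in $C^1$ eigenframes would take values in $Z_P$, which we have excluded. So the orbits agree everywhere, and Proposition 2.1 gives $H_1\sim H_2$. ∎

## 3 Examples and Refinements

Both lower bounds come from families of the form

$$
H_{\Lambda,A}(x)=e^{x\cdot A}\Lambda e^{-x\cdot A},\qquad \Lambda=\operatorname{diag}(\lambda_1<\dots<\lambda_N). \tag{3.1}
$$

For uniqueness we take tuples $A$ that commute. For stability we take tuples that commute to first order.

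### 3.1 Minimality of the count

**Theorem 3.1** (Lower bounds for completeness). *A continuous complete pointwise invariant, of any order, has size*

$$
n\ge N+D\qquad\text{and}\qquad n\ge2rM-C\log(2rM),
$$

*where $C$ is an absolute constant.*

The first bound is at least half the size of $\mathfrak Q_P$, and at least $N(N+M)/3$. The second shows that the size of $\mathfrak Q_P$ is asymptotically optimal as $M/N\to\infty$. Together with Theorem 2.1, they give the estimates for $n_*$ in the introduction.

*Proof.* Let $A\in\mathcal C\cap V_c$. The family (3.1) has constant couplings $A$, so it is admissible. Its translates are conjugates of it, so its invariant is a constant $f(\Lambda,A)$, which depends continuously on $(\Lambda,A)$. By completeness,

$$
f(\Lambda,A)=f(\Lambda',A')\iff\Lambda=\Lambda'\text{ and }[A]=[A']. \tag{3.2}
$$

*Step 1: The dimension bound.* Let $A^1$ range over the open set of skew matrices with simple complex eigenvalues and with $A^1_{1j}>0$ for all $j\ge2$. Put

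$$
A^\mu=\sum_{j=0}^{r-1}c_{\mu j}(A^1)^{2j+1},\qquad\mu\ge2 .
$$

These $r$ odd powers are linearly independent. The condition on the first row gives connectedness and fixes the sign gauge. By (3.2), $f$ is a continuous injection on the open set of parameters $(\Lambda,A^1,c)\in\mathbb R^{N+D}$. Invariance of domain gives $n\ge N+D$.

*Step 2: A projective space of gauge classes.* Let $U_1\in\mathsf{SO}(r)$, and let $U_2$ consist of the first $r$ columns of a matrix in $\mathsf{SO}(N-r)$. For $t\in\mathbb R^r$, set

$$
X(t)=U_1\operatorname{diag}(t)U_2^\intercal,\qquad\Omega(t)=\begin{pmatrix}0&X(t)\\-X(t)^\intercal&0\end{pmatrix}.
$$

The matrices $\Omega(t)$ commute, and conjugation by $S_0=\operatorname{diag}(I_r,-I_{N-r})$ negates them.

For fixed $t\neq0$, each entry of $X(t)$ is a nonzero analytic function on the connected group $\mathsf{SO}(r)\times\mathsf{SO}(N-r)$. We may therefore choose $U_1,U_2$ so that $X(t)$ has no zero entry for any nonzero $t\in\{0,\pm1,\pm2\}^r$.

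Suppose that $S\Omega(t)S=\Omega(t')$ with $t\ne0$ and $S\in\Sigma$. We have $\Omega(t)^{2j+1}=(-1)^j\Omega(t^{2j+1})$, with powers of $t$ taken entrywise. Interpolating the sign function on the entries of $t$ and $t'$ by an odd polynomial gives

$$
S\,\Omega(\operatorname{sgn}t)\,S=\Omega(\operatorname{sgn}t').
$$

Hence $X(\operatorname{sgn}t\mp\operatorname{sgn}t')_{11}=0$ for one choice of sign, which forces $\operatorname{sgn}t'=\pm\operatorname{sgn}t$. The graph of $\Omega(\operatorname{sgn}t)$ is complete bipartite. So $S=\pm I$ if the sign is $+$, and $S=\pm S_0$ if it is $-$. The case $t'=t$ shows that $\Omega(t)$ has connected graph.

Consequently every nonzero tuple $A=(\Omega(t_1),\dots,\Omega(t_M))$ lies in $\mathcal C\cap V_c$, and its orbit contains no tuple of this form other than $\pm A$. By (3.2), $f(\Lambda,\cdot)$ induces a topological embedding of $\mathbb{RP}^p$ in $\mathbb R^n$, where $p=rM-1$.

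*Step 3: Non-embedding.* We use two theorems.

- A closed smooth $p$-manifold that embeds topologically in $\mathbb R^{n'}$, with $2n'\ge3(p+1)$, also embeds smoothly in $\mathbb R^{n'}$ (Haefliger 1962).
- If $\sigma(j)$ is the binary digit sum of $j\geq 1$, then $\mathbb{RP}^{2(j+\sigma(j)-1)}$ does not immerse in $\mathbb R^{4j-2\sigma(j)}$ (Davis 1984).

By enlarging $C$ we may assume that $p$ is large. Take $n'=\max(n,\lceil3(p+1)/2\rceil)$ and $j=\lfloor p/2-\log_2p\rfloor$. Then $\sigma(j)\le\log_2p$ and $2(j+\sigma(j)-1)\le p$. The two theorems give $n'>2p-6\log_2p-4$. For large $p$ this forces $n'=n$, and the second bound follows. ∎

### 3.2 The cost of Lipschitz stability

Let $K\subset\mathcal X$ be a closed ball, centred at $0$ after a translation. For an invariant $\mathfrak F$ of order $s$, put

$$
\operatorname{dist}_K(H_1,H_2)=\min_{Q\in\mathsf O(N)}\max_K\|H_2-Q^\intercal H_1Q\|_F,\qquad
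\Delta_K(H_1,H_2)=\max_K\|\mathfrak F(\cdot;H_1)-\mathfrak F(\cdot;H_2)\|_\infty .
$$

We call $\mathfrak F$ *stable at $H_1$* if, for some $C$, we have $\operatorname{dist}_K(H_1,H_2)\le C\Delta_K(H_1,H_2)$ for all $H_2$ in a $C^s(K)$-neighbourhood of $H_1$. This local requirement is weaker than the estimate proved by Zhou et al.

Fix $\Lambda$ as in (3.1) and a matrix $\Omega\in\mathfrak g$ of rank two with connected graph. One example is the star, with $\Omega_{1j}=-\Omega_{j1}=1$ for $j\ge2$ and all other entries zero. Another is $\Omega_{ij}=j-i$, whose graph is complete. The family

$$
H_\star(x)=e^{x_1\Omega}\Lambda e^{-x_1\Omega}
$$

is analytic and admissible.

**Theorem 3.2** (Lower bound for stability). *Let $\mathfrak F$ be a pointwise invariant of any order $s$, possibly chosen with knowledge of $H_\star$, and of size*

$$
n<N+Md-2(M-1)(N-2).
$$

*(a) If $F$ is differentiable at $j^sH_\star(0)$, then $\mathfrak F$ is not stable at $H_\star$.*

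*(b) If $F$ is Lipschitz near $j^sH_\star(0)$, there are analytic families $H_1^\varepsilon,H_2^\varepsilon$, converging to $H_\star$ in $C^\infty(K)$ as $\varepsilon\to0$, and constants $c,C>0$ such that*

$$
\operatorname{dist}_K(H_1^\varepsilon,H_2^\varepsilon)\ge c\,\varepsilon,\qquad\Delta_K(H_1^\varepsilon,H_2^\varepsilon)\le C\varepsilon^2 .
$$

*In particular, no Hölder estimate with exponent above $1/2$ holds uniformly near $H_\star$.*

*Proof.* The centralizer of $\Omega$ in $\mathfrak g$ is $\mathfrak z=\mathbb R\Omega\oplus\operatorname{Skew}(\ker\Omega)$. Its dimension is $1+\binom{N-2}2=d-2(N-2)$. The space

$$
\Theta=\mathbb R^N\times\mathfrak g\times\mathfrak z^{M-1}
$$

therefore has dimension $N+Md-2(M-1)(N-2)>n$. For small $\theta=(h,W^1,\dots,W^M)\in\Theta$, let $H_\theta$ be the family (3.1) with

$$
\Lambda_\theta=\Lambda+\operatorname{diag}(h),\qquad A_\theta=(\Omega+W^1,W^2,\dots,W^M).
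$$

Then $H_0=H_\star$, and $H_\theta$ is admissible near $K$.

*Step 1: The invariant is constant to first order.* All commutators $[A^\mu_\theta,A^\nu_\theta]$ are $\mathcal O(|\theta|^2)$. The standard estimate $\|e^Xe^Y-e^{X+Y}\|\le\frac12\|[X,Y]\|e^{\|X\|+\|Y\|}$ gives

$$
e^{-x\cdot A_\theta}H_\theta(x+y)e^{x\cdot A_\theta}=H_\theta(y)+\mathcal O(|\theta|^2),
$$

uniformly for $x\in K$ and complex $y$ with $|y|\le1$. By Cauchy's estimates, the same holds for the $s$-jets at $y=0$. Since $F$ is invariant,

$$
\mathfrak F(x;H_\theta)=F\big(j^sH_\theta(0)+\mathcal O(|\theta|^2)\big)\qquad\text{uniformly on }K. \tag{3.3}
$$

*Step 2: The gauge classes separate linearly.* We show that

$$
\delta:=\operatorname{dist}_K(H_\theta,H_{\theta'})\ge c\,|\theta-\theta'| \tag{3.4}
$$

for small $\theta,\theta'$. Let $Q$ attain the minimum. Evaluation at $x=0$ gives $|Q_{ij}|\,|(\Lambda_{\theta'})_{jj}-(\Lambda_\theta)_{ii}|\le\delta$. By the spectral gap, $Q=S+\mathcal O(\delta)$ for some $S\in\Sigma$. Hence

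$$
\|H_{\theta'}-SH_\theta S\|_{C^0(K)}\le C\delta.
$$

Now $\delta\to0$ as $\theta,\theta'\to0$. Moreover, $SH_\star S=H_\star$ on $K$ implies $S\Omega S=\Omega$. So $S=\pm I$ for small $\theta,\theta'$, and $\|H_{\theta'}-H_\theta\|_{C^0(K)}\le C\delta$.

Finally, $H_\theta(0)=\Lambda_\theta$ and $\partial_\mu H_\theta(0)=[A_\theta^\mu,\Lambda_\theta]$. These identities show that the smooth map $\theta\mapsto H_\theta\in C^0(K)$ has injective derivative at $0$. It is thus bi-Lipschitz near $0$, which proves (3.4).

*Step 3: Invisible perturbations.* Put $f(\theta)=F(j^sH_\theta(0))$.

In case (a), the inequality $\dim\Theta>n$ provides a unit vector $\theta\in\ker f'(0)$. By (3.3), $\Delta_K(H_\star,H_{\varepsilon\theta})=o(\varepsilon)$. By (3.4), the distance is at least $c\varepsilon$.

In case (b), the Borsuk–Ulam theorem provides $\theta$ with $|\theta|=\varepsilon$ and $f(\theta)=f(-\theta)$. By (3.3) and (3.4), the families $H_\theta$ and $H_{-\theta}$ have the stated properties. ∎

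The bound is nearly attained by a subset of the invariant of Zhou et al. Given an admissible $H_1$, choose at each $x$ a tree $T(x)$ and labels $\ell(x)$ that maximize the smallest modulus of an active entry of $\mathcal A(x;H_1)$, as in their Remark 3.4. Break ties by a fixed rule.

**Proposition 3.1** (A matching upper bound). *For every admissible $H_1$, the $N+Md$ scalars consisting of the eigenvalues and $\chi_{T(x),\ell(x)}(\mathcal A(x;H))$ are stable at $H_1$.*

*Proof.* By compactness, the entries of $A=\mathcal A(x;H_1)$ are bounded on $K$, and its active entries are bounded away from zero. The inversion in Lemma 2.1 uses only square roots of, and divisions by, quantities bounded away from zero. So if $|\chi(B)-\chi(A)|\le\delta$ with $\delta$ small, then $B$ lies within $C\delta$ of $[A]$, uniformly on $K$. All loop products of length at most $N$ then agree to within $C\delta$.

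By Zhou et al. (2026, Theorem 3.1), $\operatorname{dist}_K$ is at most a constant times the largest discrepancy on $K$ of the eigenvalues and of such loop products, once that discrepancy is small enough. ∎

At $H_\star$ the selection $T,\ell$ does not depend on $x$, so this invariant belongs to the class covered by Theorem 3.2. The ratio of the lower to the upper bound is at least $1-4/N$. The two bounds coincide if $N=2$ or $M=1$.

### 3.3 Well-posedness at generic families

The reference $H_\star$ has constant couplings. When the couplings vary in all directions, the small invariant is stable.

**Theorem 3.3** (Stability of the small invariant). *Let $H_1$ be smooth and admissible. Suppose that, in a smooth eigenframe, the map $x\mapsto\mathcal A(x;H_1)$ has rank $M$ on a dense subset of $K$. Then $\mathfrak Q_P$ is stable at $H_1$ for Lebesgue-almost every $P\in\mathcal P^m$.*

The proof is in Appendix B.

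**Remark 3.1** (The rank condition is generic). For an analytic family, it suffices that the rank be $M$ at one point. Multiplying the eigenframe on the right by $\exp(\frac t2|x|^2\eta)$, with $0\ne\eta\in\mathfrak g$, adds $t\delta_{\mu\nu}\eta$ to $\partial_\nu\mathcal A^\mu(0)$. The rank at $0$ is then $M$ for all but finitely many $t$.

**Remark 3.2** (The estimate cannot be uniform). For an invariant as in Theorem 3.2(b), $\operatorname{dist}_K$ and $\Delta_K$ are continuous near $H_\star$ in $C^s(K)$. The pairs constructed there can therefore be moved into any dense class of families. Below the threshold of that theorem, a genericity assumption cannot restore a Lipschitz estimate that is uniform near $H_\star$.

## 4 Conclusion

For admissible families, and invariants without explicit dependence on $x$, uniqueness and stability have different costs. Uniqueness from a continuous invariant needs $\Theta(N(N+M))$ scalars per configuration. Lipschitz stability at every family, from differentiable invariants, needs $\Theta(MN^2)$. The count of Zhou et al. can thus be improved by a factor of order $\min(M,N)$ for completeness, and only by a constant factor for stability.

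Three questions remain open. The first is whether an invariant of size $\mathcal O(N(N+M))$ can be both complete and cheap to evaluate, since a generic element of $\mathcal P$ has far too many coefficients for numerical use. The second is the exact value of $n_*$ when $M=\mathcal O(N)$, where our bounds differ by a factor of up to two. The third is whether an invariant of this size satisfies some Hölder estimate at every admissible family. By Theorem 3.2(b), the exponent of a locally uniform estimate for a locally Lipschitz invariant below the stability threshold is at most $1/2$.

## Appendix A Relation with existing work

### A.1 Loop products

The problem, the admissible class and the loop products are due to Zhou et al. (2026). We use their completeness theorem in the last step of Theorem 2.1 and their stability theorem in Proposition 3.1. They also use special families of the form (3.1) to show that particular blocks of their invariant are needed. Theorems 3.1 and 3.2 concern arbitrary invariants.

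### A.2 Separating invariants

Generic choices of $2\dim+1$ invariants separate orbits under broad hypotheses. The dimension count goes back to Whitney's embedding theorem; see Balan et al. (2006) for phase retrieval and Dym and Gortler (2022) for a general semialgebraic form. Step 1 of Theorem 2.1 is this argument. Applied to all of $V$, it yields $2Md+1$ scalars. Theorem 2.1 can go below $Md$ because it does not separate the couplings at a single configuration.

The use of non-embedding theorems for projective spaces to bound a number of measurements follows Heinosaari et al. (2013).

### A.3 Jet counting and differential inclusions

Counting jets to show that a generic overdetermined system has no unwanted solutions is the method of Gauthier and Kupka (1996) for control systems with more outputs than inputs. A related count for linear partial differential operators appears in Gromov (1986, §2.3.8). The leading-term argument in Lemma 2.3 is in the spirit of Cartan's count of free functions (Bryant et al. 1991). Hubert and Olver (2007) use the Maurer–Cartan equations to reduce generating sets of differential invariants of generic surfaces. The additional difficulty here is to cover couplings of every rank, including those that are merely continuous.

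That the absence of rank-one tangent directions gives ellipticity is classical; see Šverák (1993), and Borken (2026) for recent rigidity estimates. We obtain this property on a stratification of $Z_P$ from the absence of rank-one curves.

## Appendix B Proof of Theorem 3.3

Let $u$ be a smooth eigenframe of $H_1$ near $K$, and put $A=u^\intercal\nabla u$. Under a perturbation $e^\phi u$ of the frame, the linearization of $P(\mathcal A)$ is $L(x)\nabla\phi$, where

$$
L(x)W=P'(A(x))\,(u^\intercal Wu),\qquad W\in V .
$$

We show that this operator is coercive and that its kernel consists of the constants.

**Lemma B.1** (Complex ellipticity). *For almost every $P$, we have $L(x)(\xi\otimes\eta)\neq0$ for all $x\in K$ and all nonzero $\xi\in\mathbb C^M$ and $\eta\in\mathfrak g\otimes\mathbb C$.*

*Proof.* By Lemma 2.1, for fixed $x$ the linear map $P\mapsto L(x)$ is onto $\operatorname{Hom}(V,\mathbb R^m)$. Consider the triples $(x,\mathbb C\xi,\mathbb C\eta)$.

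Those for which both lines are real form a manifold of dimension $2M+d-2$. On it, the equation $L(x)(\xi\otimes\eta)=0$ imposes $m$ independent linear conditions on $P$.

The other triples form a manifold of dimension at most $3M+2d-4$. There the real and imaginary parts of $\xi\otimes\eta$ are independent, so the equation imposes $2m$ conditions.

By (2.2), the number of conditions exceeds the dimension in both cases. The exceptional $P$ are thus covered by smooth images of two manifolds of dimension less than $\dim\mathcal P^m$. ∎

**Lemma B.2** (Trivial kernel). *For generic $P$, every smooth $\mathfrak g$-valued solution of $L\nabla\phi=0$ in the interior of $K$ is constant.*

*Proof.* Put $W=u^\intercal(\nabla\phi)u$. If $\phi$ is not constant, there is an interior point $x_0$ at which $W\neq0$ and $A$ is an immersion.

The $k$-jet of $(A,W)$ at $x_0$ is a polynomial function of the $(k+1)$-jets of $\log(u(x_0)^\intercal u)$ and $u(x_0)^\intercal\phi\,u(x_0)$. With $b=\binom{k+M}M$, it therefore lies in a fixed semialgebraic set of dimension at most

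$$
2d\binom{k+1+M}M=2db\Big(1+\frac M{k+1}\Big)<(2d+1)b\le mb .
$$

Restrict this set to jets with $A(x_0)\in V_c$, $W(x_0)\ne0$ and $A$ an immersion. For each such jet, the linear map

$$
\mathcal P\ni p\longmapsto j^k\big(p'(A)W\big)(x_0)\in\mathbb R^b
$$

is onto. To see this, regard $W$ and a prescribed function $g$ as defined on the image of $A$, and extend both smoothly to a neighbourhood of $A(x_0)$. The extended vector field does not vanish, so the equation $\partial_Wf=g$ has a smooth local solution. By Lemma 2.1, some $p\in\mathcal P$ has the same $(k+1)$-jet as $f$.

The dimension count in Lemma 2.2 now shows that, for generic $P$, the $k$-jet of $P'(A)W$ is nonzero for every such jet. This contradicts $L\nabla\phi=0$. ∎

*Proof of Theorem 3.3.* Fix $P$ as in both lemmas, and fix $p>\max(M,2)$. Smith's inequality (Smith 1970; see also Gmeineder and Raiţă 2019) states that on a ball

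$$
\|\phi\|_{W^{1,p}}\le C\big(\|L\nabla\phi\|_{L^p}+\|\phi\|_{L^p}\big), \tag{B.1}
$$

provided $L$ is constant and annihilates no complex rank-one tensor. By Lemma B.1, it applies to each frozen coefficient $L(x_0)$. For $\phi$ supported sufficiently near $x_0$, the error $L(x)-L(x_0)$ can be absorbed. A finite partition of unity then gives (B.1) on $K$ for the variable coefficient $L(x)$.

A $W^{1,p}$ solution of $L\nabla\phi=0$ is smooth in the interior by ellipticity, and hence constant by Lemma B.2. It follows that

$$
\|\phi\|_{W^{1,p}}\le C\|L\nabla\phi\|_{L^p}\qquad\text{whenever }\phi(0)=0. \tag{B.2}
$$

Indeed, otherwise there are $\phi_j$ of norm one with $\phi_j(0)=0$ and $L\nabla\phi_j\to0$ in $L^p$. By Rellich's theorem and (B.1), a subsequence converges in $W^{1,p}$. Its limit is a constant of norm one that vanishes at $0$, which is impossible.

Now let $H_2$ be close to $H_1$ in $C^1(K)$. It has an eigenframe $v$ that is $C^1$-close to $u$. After conjugating $H_2$ by a constant matrix near $I$, we may assume that $v(0)=u(0)$. Then $v=e^\phi u$, where $\phi(0)=0$ and $\|\phi\|_{C^1}\le\varepsilon$. Here $\varepsilon$ can be made as small as we wish by shrinking the neighbourhood of $H_1$. The couplings $B=v^\intercal\nabla v$ satisfy

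$$
B-A=u^\intercal(\nabla\phi)u+\mathcal O(\varepsilon|\nabla\phi|),\qquad P(B)-P(A)=L\nabla\phi+\mathcal O(\varepsilon|\nabla\phi|).
$$

By (B.2), $\|\phi\|_{W^{1,p}}\le C\Delta_K+C\varepsilon\|\phi\|_{W^{1,p}}$. For small $\varepsilon$ we absorb the last term, and Morrey's inequality gives $\|\phi\|_{C^0}\le C\Delta_K$. The eigenvalues of $H_1$ and $H_2$ differ by at most $\Delta_K$. Therefore $\operatorname{dist}_K(H_1,H_2)\le C\Delta_K(H_1,H_2)$. ∎
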